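\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\tr}{\operatorname{Trace}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bg}{\mathbf g}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{Minimax Prediction for Functional Responses in Reproducing Kernel
Hilbert Spaces with Arbitrary Spectra and Fewer than Four Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax prediction rate for functional linear regression with
functional responses when the coefficient belongs to a reproducing kernel
Hilbert space (RKHS). The eigenvalues of the transformed covariance operator
are bounded by an arbitrary summable sequence, and the standardized principal
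component scores have bounded moments of some order $p\in(2,4]$. The rate is
the sum of the usual bias--variance rate and a second term that is present even
without noise. The upper and lower bounds agree up to constant factors in the
risk and in the sample size. In particular, four moments give the usual rate
for every spectrum, and three suffice for every continuous kernel. For
eigenvalues of order $j^{-2r}$, the usual rate holds if and only if
$p\ge 2+1/r$.

\noindent\textbf{keywords:} Functional response; Heavy-tailed predictor;
Minimax convergence rate; Sample splitting.
\end{abstract}

\section{Introduction}

Prediction theory for functional linear models has developed along two lines.
One expands the coefficient in the principal components of the predictor, as in
Crambes and Mas (2013). The other, begun by Yuan and Cai (2010) and Cai and
Yuan (2012), places the coefficient in an RKHS whose kernel need not be aligned
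with the covariance. Lian (2012) carried the second approach over to functional
responses. Later developments include Sun et al.\ (2018), Dette and Tang
(2021), Mollenhauer et al.\ (2022), Gupta et al.\ (2024) and Mostafaiy (2026).
Their rates rest on fourth moments of the predictor or on stronger tail
conditions.

We consider $n$ independent observations from the model
\begin{equation}\label{eq:model}
Y(t)=\int_0^1\beta(t,s)X(s)\,ds+\epsilon(t),
\end{equation}
where $X,Y,\epsilon$ take values in $L_2=L_2[0,1]$, $EX=0$ and
$E\|X\|^2<\infty$. Let $\Gamma$ be the covariance operator of $X$, let $K$ be
the reproducing kernel, and let $s_1\ge s_2\ge\cdots$ be the eigenvalues of
$T=K^{1/2}\Gamma K^{1/2}$. Lian (2012) assumes that $s_j=\phi(j)$ with $\phi$
convex, and that the principal component scores of $K^{1/2}X$ have bounded
kurtosis. With
\begin{equation}\label{eq:dN}
d(\lambda)=\#\{j:\phi(j)\ge\lambda\},\qquad
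N(\lambda)=\sum_{j\ge1}\min\{1,\phi(j)^2/\lambda^2\},
\end{equation}
Theorem 1 of that paper states that penalized least squares has prediction
risk $O_p(\lambda+N(\lambda)/n)$. Its Theorem 2 gives a lower bound of order
$\inf_\lambda\{\lambda+d(\lambda)/n\}$. The two agree for regularly decaying
eigenvalues. They can differ by a power of $n$ otherwise, even for convex
$\phi$ (Section 3.3).

We remove the condition on the shape of $\phi$ and replace fourth moments by
moments of any order $p\in(2,4]$. We construct an estimator with risk
\[
O_p\big(\lambda+d(\lambda)/n\big)\qquad\text{whenever}\qquad
d(\lambda)^{2/(p-2)}N(\lambda)=o(n).
\]
The side condition is sharp: once its left side exceeds a large multiple of
$n$, every estimator of $\beta$ has worst-case risk of order at least
$\lambda$. This identifies the minimax rate for every $\phi$ and $p$. The
eigenfunctions of $T$ are unknown, and we assume neither independence of the
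scores nor a small-ball condition.

There is related work in kernel regression. For bounded kernels, Blanchard and
M\"ucke (2016) relax polynomial decay to weaker regularity conditions, Mourtada
and Rosasco (2022) give bounds in terms of the effective dimension, and
Mollenhauer et al.\ (2025) allow heavy-tailed noise. Pathak et al.\ (2024)
express the minimax risk for a known design distribution as a variational
problem involving the sample covariance. The quantity
$\inf_\lambda\{\lambda+d(\lambda)/n\}$ is the classical rate of projection
estimators on ellipsoids (Donoho et al., 1990); see Amini (2019) for spectral
truncation with a fixed design. To our knowledge, the second term of the rate
found here has not appeared in this literature.

Section 2 describes the estimator and states the two bounds. Section 3
evaluates the rate in examples, and Section 4 discusses what remains open. The
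theorems are proved in the Appendix.

We write $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the operator and
Hilbert--Schmidt norms, $A^\top$ for the adjoint, and
$(x\otimes y)f=\langle y,f\rangle x$. Inequalities between self-adjoint
operators refer to their quadratic forms. We repeatedly use
$\|AA'\|_{HS}\le\|A\|_{HS}\|A'\|_{op}$.

\section{Methodology and Convergence Rates}

The integral operator $K$ is taken to be compact and injective, with
eigenvalues $\mu_1\ge\mu_2\ge\cdots>0$ and orthonormal eigenfunctions
$\omega_j$. Its RKHS $H_K$ is the range of $K^{1/2}$. Let $B$ be the integral
operator with kernel $\beta$, and put $Z=K^{1/2}X$ and $F=BK^{-1/2}$. Then
(\ref{eq:model}) reads $Y=FZ+\epsilon$, the covariance of $Z$ is $T$, and
$\|F\|_{HS}^2=\int_0^1\|\beta(t,\cdot)\|_{H_K}^2dt$. The prediction risk at an
independent copy $X^*$ of $X$ is
\[
\cR(\hat\beta)=E^*\|\hat BX^*-BX^*\|^2=\|(\hat F-F)T^{1/2}\|_{HS}^2 .
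\]

The estimator has three tuning parameters: $\lambda>0$, an integer $J\ge1$ and
a real number $k>0$. Take disjoint index sets $I_0,I_1,I_2$ of size
$m=\lfloor n/3\rfloor$. For $y=(y_i)_{i\in I_0}$ with $y_i\in L_2$, let
$\|y\|_m^2=m^{-1}\sum_i\|y_i\|^2$. Matrices of order $m$ act on such arrays
through the index $i$. For $S\subset I_0$, the matrix $D_S$ sets the entries
outside $S$ to zero. Write $\bY=(Y_i)_{i\in I_0}$ and
$G\bZ=(GZ_i)_{i\in I_0}$ for an operator $G$.

Given coefficients $c=(c_i)_{i\in I_1\cup I_2}$ with $c_i\in L_2$, define
\[
G_\ell(c)=m^{-1/2}\sum_{i\in I_\ell}c_i\otimes Z_i,\qquad \ell=1,2,
\]
and the norms
\[
|c|_0^2=\lambda\sum_i\|c_i\|^2+\lambda k\max_i\|c_i\|^2,\qquad
|c|^2=|c|_0^2+\lambda^{-1}\|(G_1(c)-G_2(c))\bZ\|_m^2 .
\]
The maximum limits the influence of any one curve. The last term asks that two
expansions built from independent curves give similar fitted values.

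First, choose $(\hat S,\hat\Pi)$ to minimize
\begin{equation}\label{eq:width}
\sup_{|c|\le1}\|(I-\Pi)D_SG_1(c)\bZ\|_m
\end{equation}
over sets $S\subset I_0$ with $|I_0\setminus S|\le k$ and orthogonal projection
matrices $\Pi$ of rank at most $J$. The minimum is attained by compactness, and
we take a measurable minimizer that depends only on the predictors. Second,
solve the strongly convex problem
\begin{equation}\label{eq:est}
\hat c=\arg\min_c\ \|\hat\Pi D_{\hat S}(\bY-G_1(c)\bZ)\|_m^2+\lambda|c|^2 .
\end{equation}
The estimator is $\hat F=G_1(\hat c)$, that is,
\[
\hat\beta(t,s)=m^{-1/2}\sum_{i\in I_1}\hat c_i(t)\int_0^1K(s,u)X_i(u)\,du .
\]
Penalizing the coefficients of a kernel expansion instead of its RKHS norm is a
known device (Wu and Zhou, 2008), and (\ref{eq:width}) is a trimmed empirical
Kolmogorov width.

We work under the following assumptions.
\begin{itemize}
\item[(A1)] $s_j\le\phi(j)$ for all $j$, where $\phi$ is a positive,
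nonincreasing and summable sequence.
\item[(A2)] For some orthonormal eigenfunctions $e_j$ of $T$, the expansion
$Z=\sum_{s_j>0}\sqrt{s_j}\,\eta_je_j$ satisfies
$(E|\eta_j|^p)^{2/p}\le\kappa$ for all $j$. Here $2<p\le4$ and $\kappa>1$.
\item[(A3)] $\int_0^1\|\beta(t,\cdot)\|_{H_K}^2dt\le R^2$, $E[\epsilon|X]=0$
and $E[\|\epsilon\|^2|X]\le\sigma^2$.
\end{itemize}
Since $T$ has finite trace, (A1) always holds for some $\phi$, and one can take
$\phi(j)=s_j$ when $T$ has infinite rank. For $p=4$, (A2) is the moment
condition of Lian (2012). It concerns the individual scores only, whereas Cai
and Yuan (2012) bound the kurtosis of every linear functional of $X$.
Throughout, $d$ and $N$ are given by (\ref{eq:dN}), and
\[
\gamma=\frac2{p-2}\ge1 .
\]

\begin{thm}\label{thm:upper}
For every $\alpha\in(0,1)$ there are $\delta_0,C>0$, depending only on
$(p,\kappa,\alpha)$, with the following property. Suppose that (A1)--(A3) hold,
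$n\ge3$, $0<\lambda\le\phi(1)$ and
\begin{equation}\label{eq:side}
d(\lambda)^\gamma N(\lambda)\le\delta_0n .
\end{equation}
Take $J=d(\lambda)$ and $k=m/\{8(8\kappa J)^{\gamma+1}\}$. Then, with
probability at least $1-\alpha$,
\[
\cR(\hat\beta)\le C\Big(R^2\lambda+\frac{\sigma^2d(\lambda)}n\Big).
\]
\end{thm}

To choose $\lambda$, define
\[
\lambda_n=\max\{\lambda:d(\lambda)\ge n\lambda\},\qquad
\nu(x)=\max\{\lambda:d(\lambda)^\gamma N(\lambda)\ge x\}\quad(x>0).
\]
The maxima exist because $d$ and $N$ are nonincreasing and left-continuous. We
have $\lambda_n=\max_j\min\{\phi(j),j/n\}$, so $\lambda_n\to0$ and
$n\lambda_n\to\infty$. Also $\nu(x)\to0$ as $x\to\infty$. In the setting of
Lian (2012), $\lambda_n$ is within $1/n$ of the solution $\lambda_0$ of
$\phi^{-1}(\lambda)=n\lambda$ for large $n$.

The choice $\lambda=2\max\{\lambda_n,\nu(\delta_0n)\}$ satisfies
(\ref{eq:side}) and $d(\lambda)<n\lambda$. Hence, for large $n$ and uniformly
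under (A1)--(A3), with probability at least $1-\alpha$,
\begin{equation}\label{eq:rate}
\cR(\hat\beta)\le2C(R^2+\sigma^2)\{\lambda_n+\nu(\delta_0n)\}.
\end{equation}
The next theorem shows that both terms are necessary.

\begin{thm}\label{thm:lower}
Fix $K,\phi,p,\kappa$ and $R,\sigma>0$. For every $\alpha\in(0,1)$ there are
$C_0=C_0(p,\kappa,\alpha)$ and $a=a(R,\sigma,\alpha)>0$ such that, for all
large $n$,
\[
\inf_{\hat\beta}\ \sup\ P\big(\cR(\hat\beta)\ge a\{\lambda_n+\nu(C_0n)\}\big)
\ge1-\alpha .
\]
The infimum is over all estimators of $\beta$, and the supremum is over all
distributions satisfying (A1)--(A3). The bound with $\nu(C_0n)$ alone holds
even when $\epsilon=0$.
\end{thm}

\begin{rmk}
Thus the minimax rate is $\lambda_n+\nu(n)$, up to constant factors in the risk
and in $n$. If $\phi(j)\le A\phi(2j)$ for all $j$, then
$d(\lambda/A)\ge2d(\lambda)$ and so $\nu(2x)\ge\nu(x)/A$. In that case the
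constants inside $\nu$ can be dropped.
\end{rmk}

\section{Examples}

\subsection{How many moments give the usual rate}

\begin{cor}\label{cor:usual}
Suppose that $\phi(j)=o(j^{-2/(p-2)})$. Then the minimax rate is $\lambda_n$,
and the estimator with $\lambda=2\lambda_n$ has risk $O_p(\lambda_n)$. The
hypothesis holds for every $\phi$ when $p=4$. With $\phi(j)=s_j>0$, it also
holds for every covariance $\Gamma$ in each of these cases:
\begin{itemize}
\item[(i)] $\mu_j=O(j^{-b})$ for some $b\ge0$, and $p\ge2+2/(b+1)$;
\item[(ii)] $K$ is continuous on $[0,1]^2$, and $p\ge3$.
\end{itemize}
\end{cor}

To see this, note that the hypothesis gives $N(\lambda)=o(\lambda^{-1/\gamma})$
as $\lambda\to0$. Since $d\le N$ and $\gamma\ge1$, at $\lambda=2\lambda_n$ we
have $d^\gamma N\le dN^\gamma\le n\lambda\cdot o(1/\lambda)=o(n)$. So
(\ref{eq:side}) eventually holds for every $\delta_0$. A nonincreasing summable
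sequence is $o(1/j)$, which settles $p=4$. By the singular value inequality for
the product $\Gamma^{1/2}K^{1/2}$, $s_{2j-1}$ is at most $\mu_j$ times the
$j$th eigenvalue of $\Gamma$. This gives $s_j=o(j^{-b-1})$ in case (i). A
continuous kernel has finite trace, so (ii) follows by taking $b=1$.

For a second-order Sobolev kernel, $b=4$ and $p=12/5$ is enough. For
$\phi(j)=e^{-j}$, the rate is $\log n/n$ for every $p>2$.

\subsection{Polynomial decay}

If $\phi(j)\asymp j^{-2r}$, then
$d(\lambda)\asymp N(\lambda)\asymp\lambda^{-1/(2r)}$, and the two theorems give
the following.

\begin{cor}\label{cor:poly}
If $\phi(j)\asymp j^{-2r}$ with $r>1/2$, the minimax rate is
\[
n^{-2r/(2r+1)}+n^{-2r(1-2/p)} .
\]
It is of order $n^{-2r/(2r+1)}$ if and only if $p\ge2+1/r$.
\end{cor}

This also shows that the exponents in Corollary \ref{cor:usual} cannot be
lowered. If $\mu_j\asymp j^{-b}$ and $p<2+2/(b+1)$, take $b+1<2r<\gamma$. The
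second term then dominates. Moreover, the distributions used to prove it have
bounded $E\|X\|^2$, as noted at the end of the Appendix. Kernels with
trigonometric eigenfunctions and $b$ slightly above $1$ give the claim for
case (ii).

\begin{rmk}
For polynomial decay, the penalized least squares estimator of Lian (2012) also
attains this rate. Let $T_n=n^{-1}\sum_iZ_i\otimes Z_i$ and
$N_1=\sum_js_j/(s_j+\lambda)$. Apply Lemma \ref{lem:mean} below to the tensor
squares of $(T+\lambda I)^{-1/2}Z_i$. It gives $T+\lambda I\le2(T_n+\lambda I)$
with probability at least $1-4\kappa N_1n^{2/p-1}$. On that event, given the
predictors, the expected risk is at most
\[
\lambda^2\|F(T_n+\lambda I)^{-1}T^{1/2}\|_{HS}^2
+\frac{\sigma^2}n\tr\{T(T_n+\lambda I)^{-1}\}
\le2R^2\lambda+\frac{2\sigma^2N_1}n .
\]
Since $N_1=O(\lambda^{-1/(2r)})$, it suffices to take $\lambda$ equal to a
large multiple of the rate.
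\end{rmk}

\subsection{An irregular convex spectrum}

Let $\phi$ be the piecewise linear interpolant of $x^{-6}$ at the knots
$1,2,4,16,\dots,2^{2^i},\dots$. It is convex and decreasing, and
$\phi(j)\le j^{-3}$. Let $M$ be a large knot and $n=M^7$, so that
$\lambda_n=M^{-6}$. Since $\phi(j)\ge\lambda_n/2$ for $j\le M^2/2$,
\[
\inf_\lambda\Big\{\lambda+\frac{N(\lambda)}n\Big\}
\ge\inf_\lambda\Big\{\lambda+\frac{M\lambda_n}8
\min\Big(1,\frac{\lambda_n^2}{\lambda^2}\Big)\Big\}
\ge\frac{n^{1/21}\lambda_n}8 .
\]
Corollary \ref{cor:usual} gives $O_p(\lambda_n)$. So even at $p=4$, it improves
on the bound in Theorem 1 of Lian (2012) by a power of $n$ along this
subsequence. That preprint passes from its Theorem 1 to the rate $\lambda_0$
through the inequality $\sum_{j>J}s_j\le(J+2)s_{J+1}$. The example shows that
this inequality is an additional restriction, not implied by convexity.

\section{Conclusion}

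For any summable bound on the spectrum and any $p\in(2,4]$, the minimax
prediction rate is $\lambda_n+\nu(n)$. The first term is caused by the noise.
The second is caused by directions in which the predictor varies only on a rare
event, a situation that moment bounds on individual scores do not exclude.

Our estimator is designed to establish the rate. Its tuning uses $\phi$, $p$
and $\kappa$, and we do not give an efficient algorithm for minimizing
(\ref{eq:width}). We do not know whether an adaptive, polynomial-time method
attains the rate for every spectrum. The lower bound concerns estimators of
$\beta$, so it also leaves open whether prediction rules that are nonlinear in
$X^*$ can do better.

\section*{Appendix: Proofs}

The first lemma is a standard inequality of von Bahr--Esseen type.

\begin{lem}\label{lem:mean}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ in a separable Hilbert space, and let
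$1<q\le2$. Then
$E\|n^{-1}\sum_i\zeta_i-E\zeta_1\|\le2n^{1/q-1}(E\|\zeta_1\|^q)^{1/q}$.
\end{lem}

\noindent\textbf{Proof.} By symmetrization, the left side is at most
$2n^{-1}E(\sum_i\|\zeta_i\|^2)^{1/2}\le2n^{-1}E(\sum_i\|\zeta_i\|^q)^{1/q}$.
Now apply Jensen's inequality. \hfill$\Box$\medskip

The second lemma controls a sample covariance after a few observations are
downweighted, with no logarithmic or dimensional factor. Regularizing a random
matrix by altering a small part of it is studied by Rebrova and Vershynin
(2018). Step 2 uses the barrier potential of Batson et al.\ (2012), which
Srivastava and Vershynin (2013) applied to random vectors.

\begin{lem}\label{lem:weights}
Let $V_1,\dots,V_n$ be i.i.d.\ in a separable Hilbert space, with
$E(V_1\otimes V_1)\le aI$ and $E\|V_1\|^{2q}<\infty$ for some $1<q\le2$. Let
$U\ge2na>0$. There are weights $w_i\in(0,1]$, measurable functions of
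$V_1,\dots,V_n$, such that
\[
\Big\|\sum_iw_iV_i\otimes V_i\Big\|_{op}\le C_qU\ \text{ a.s.},\qquad
E\sum_{i:w_i<1}\frac1{w_i}\le C_q\,nE\Big(\frac{\|V_1\|^2}U\Big)^q,
\]
where $C_q$ depends only on $q$.
\end{lem}

\noindent\textbf{Proof.} Put $H=nE(\|V_1\|^2/U)^q$. We first construct a random
set $S\subset\{1,\dots,n\}$ with
\begin{equation}\label{eq:trim}
\Big\|\sum_{i\in S}V_i\otimes V_i\Big\|_{op}\le8U,\qquad E|S^c|\le4H .
\end{equation}
Let $v_i=V_i1\{\|V_i\|^2\le U\}$.

\emph{Step 1.} Set $M_0=0$ and $\Pi_0=0$. For $i\ge1$, let $\Pi_i$ be the
spectral projection of $M_{i-1}$ for $(U,\infty)$, and put
\[
u_i=(I-\Pi_i)v_i,\qquad M_i=M_{i-1}+u_i\otimes u_i .
\]
The operator $M_i$ agrees with $M_{i-1}$ on the range of $\Pi_i$. It leaves the
orthogonal complement invariant and is at most $2UI$ there. By induction,
$M_i\le2UI$ and $\Pi_{i+1}\ge\Pi_i$.

If $x$ is a unit vector in the range of $\Pi_{i+1}-\Pi_i$, then
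$\langle x,u_j\rangle=\langle x,v_j\rangle$ for $j\le i$. Hence
$\sum_{j\le n}\langle x,v_j\rangle^2\ge\langle x,M_ix\rangle>U$. With
$\Delta=\sum_j\{v_j\otimes v_j-E(v_j\otimes v_j)\}$, this gives
$\langle x,\Delta x\rangle>U-na\ge U/2$. There are $r=\rank\Pi_{n+1}$
orthonormal vectors of this kind, so
\begin{equation}\label{eq:rank}
Er\le4E\|\Delta\|_{HS}^2/U^2\le4nE\|v_1\|^4/U^2 .
\end{equation}

\emph{Step 2.} Let $\tau_i=U+2ai\le2U$ and $A_0=0$. Given $A_{i-1}$, put
$G_i=(\tau_iI-A_{i-1})^{-1}\Pi_i$. If $\langle v_i,G_iv_i\rangle\le1/2$, accept
$i$ and set $A_i=A_{i-1}+\Pi_iv_i\otimes\Pi_iv_i$. Otherwise reject $i$ and set
$A_i=A_{i-1}$. By induction, the range of $A_i$ lies in that of $\Pi_i$, and
$\tau_iI-A_i\ge(\tau_iI-A_{i-1})/2$. In particular $\|A_i\|_{op}<\tau_i$.
Define
\[
\Phi_i=\tr\{(\tau_iI-A_i)^{-1}\Pi_i\},\qquad
\Psi_i=\tr\{(\tau_{i-1}I-A_{i-1})^{-1}\Pi_i\}.
\]
The Sherman--Morrison formula gives $\Phi_i\le\tr G_i+2\|G_iv_i\|^2$. The
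operator $G_i$ depends only on $v_1,\dots,v_{i-1}$, and
$(y+2a)^{-1}+2a(y+2a)^{-2}\le y^{-1}$ for $y>0$. Therefore
\[
E[\Phi_i|v_1,\dots,v_{i-1}]\le\tr G_i+2a\tr G_i^2\le\Psi_i
\le\Phi_{i-1}+\frac{\rank\Pi_i-\rank\Pi_{i-1}}U .
\]
Since $\Phi_0=0$, it follows that $E\tr G_i\le E\Psi_i\le Er/U$. By Markov's
inequality, $i$ is rejected with probability at most $2aEr/U$. The expected
number of rejections is thus at most $Er$.

Let $S$ consist of the accepted $i$ with $\|V_i\|^2\le U$. Then
$\sum_{i\in S}V_i\otimes V_i\le2M_n+2A_n\le8UI$. By (\ref{eq:rank}),
$E|S^c|\le nP(\|V_1\|^2>U)+Er\le4H$. This proves (\ref{eq:trim}).

\emph{Step 3.} For $\ell\ge0$, let $S_\ell$ be the set obtained with $2^\ell U$
in place of $U$, so that $E|S_\ell^c|\le4H2^{-q\ell}$. Almost surely, each $i$
has a first level $\ell(i)$ with $i\in S_{\ell(i)}$. Put $q'=(1+q)/2$ and
$w_i=2^{-q'\ell(i)}$. The two quantities in the lemma are at most
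$8U\sum_{\ell\ge0}2^{(1-q')\ell}$ and
$4H\sum_{\ell\ge1}2^{q'\ell-q(\ell-1)}$. Both series converge because
$1<q'<q$. \hfill$\Box$\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:upper}.} Put $q=p/2$, so that
$\gamma q=\gamma+1$ and $(\gamma+1)(q-1)=q$. Write
\[
N=N(\lambda),\qquad h=(8\kappa J)^{\gamma+1}=\frac m{8k},\qquad
\delta=\frac{J^\gamma N}m\le5\delta_0 .
\]
Constants denoted by $C'$ depend only on $(p,\kappa)$, and those denoted by $C$
may also depend on $\alpha$. We discard a fixed number of exceptional events.
Each has probability as small as we wish when $\delta_0$ is small and $C$ is
large, and we choose these constants so that the total is at most $\alpha$.

Let $J'=\#\{j:s_j\ge\lambda\}\le J$. Let $P$ be the projection onto the span of
$e_1,\dots,e_{J'}$, and let $Q=I-P$. Define
\[
W=(\eta_1,\dots,\eta_{J'})^\top,\qquad V=T^{1/2}QZ,\qquad
\Lambda u=\sum_{j\le J'}\sqrt{s_j}\,u_je_j .
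\]
Then $PZ=\Lambda W$, $\|GPT^{1/2}\|_{HS}=\|G\Lambda\|_{HS}$ for any bounded
$G$, and $E(V\otimes V)\le\lambda^2I$. If $J'=0$, all terms involving $W$ or
$\Lambda$ are absent.

\emph{Step 1: the leading scores.} Let $x=\|W\|^2/h$ and
$y=\|V\|^2/(m\lambda^2)$. By (A1), $\sum_{j>J'}s_j^2\le\lambda^2N$. Minkowski's
inequality and (A2) then give
\begin{equation}\label{eq:xy}
Ex^q\le(\kappa J/h)^q\le\frac1{8h},\qquad
Ey^q\le(\kappa N/m)^q=\frac{\kappa^q\delta^q}{J^{\gamma+1}}
\le\frac{C'\delta^q}h .
\end{equation}
For small $\delta_0$ we have $E(x^q+y^q)\le1/(4h)$. Let
$\chi=1\{x\le1,y\le1\}$. Both $x(1-\chi)$ and $xy\chi$ are at most $x^q+y^q$,
so
\begin{equation}\label{eq:chi}
E(1-\chi)\|W\|^2\le\tfrac14,\qquad E\chi\|W\|^2\|V\|^2\le m\lambda^2 .
\end{equation}
Put $\Sigma_\ell=m^{-1}\sum_{i\in I_\ell}\chi_iW_i\otimes W_i$ for
$\ell=0,1,2$, so that $E\Sigma_\ell\ge\frac34I$. By Lemma \ref{lem:mean} and
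$J\le N$,
\[
E\|\Sigma_\ell-E\Sigma_\ell\|_{HS}\le2\kappa Jm^{-1/(\gamma+1)}
\le2\kappa\delta^{1/(\gamma+1)},
\]
and the same bound holds without the factors $\chi_i$. We may thus assume that
\begin{equation}\label{eq:head}
\Sigma_\ell\ge\tfrac12I\quad(\ell=0,1,2),\qquad
m^{-1}\sum_{i\in I_0}W_i\otimes W_i\le2I .
\end{equation}
Removing at most $2k$ terms from $\Sigma_0$ changes it by at most $2kh/m=1/4$
in operator norm. Hence, for every bounded $G$,
\begin{equation}\label{eq:robust}
\|G\Lambda\|_{HS}\le2\|D_SGP\bZ\|_m\qquad
\text{whenever }|I_0\setminus S|\le2k .
\end{equation}

\emph{Step 2: the remaining scores in the population.} For $\ell=1,2$
separately, apply Lemma \ref{lem:weights} to $(V_i)_{i\in I_\ell}$ with
$U=2m\lambda^2$, and set $H_\ell=m^{-1}\sum_{i\in I_\ell}w_iZ_i\otimes Z_i$.
These operators are independent of each other and of the observations in $I_0$.
They satisfy
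\begin{equation}\label{eq:H}
EH_\ell\le T,\qquad\|H_\ell^{1/2}QT^{1/2}\|_{op}\le C_1\lambda\quad\text{a.s.},
\end{equation}
where $C_1\ge1$ depends only on $p$. By (\ref{eq:xy}),
$E\sum_{w_i<1}1/w_i\le C'\delta^qk$, so we may assume that
$\sum_{w_i<1}1/w_i\le k$. Then $\sum_i\|c_i\|^2/w_i\le|c|_0^2/\lambda$ for
every $c$.

Factor $G_\ell(c)=\Theta A^\top$, where $\Theta,A:\mathbb R^{I_\ell}\to L_2$
have columns $w_i^{-1/2}c_i$ and $(w_i/m)^{1/2}Z_i$, respectively. Since
$AA^\top=H_\ell$, for every $c$ and every bounded operator $M$ with values in
$L_2$,
\begin{equation}\label{eq:factor}
\|G_\ell(c)M\|_{HS}\le\lambda^{-1/2}|c|_0\,\|H_\ell^{1/2}M\|_{op}.
\end{equation}
In particular,
\begin{equation}\label{eq:poptail}
\|G_\ell(c)QT^{1/2}\|_{HS}\le C_1\sqrt\lambda\,|c|_0 .
\end{equation}

\emph{Step 3: comparison of the two expansions.} Let
$M=m^{-1}\sum_{i\in I_0}\chi_iQZ_i\otimes W_i$. For unit vectors $f$ and $u$,
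the Cauchy--Schwarz inequality and (\ref{eq:H}) give
$|\langle f,H_\ell^{1/2}(EM)u\rangle|\le\|T^{1/2}QH_\ell^{1/2}f\|\le
C_1\lambda$. By independence, $EH_\ell\le T$ and (\ref{eq:chi}),
\[
E\|H_\ell^{1/2}(M-EM)\|_{HS}^2\le m^{-1}E\chi\|W\|^2\|V\|^2\le\lambda^2 .
\]
We may therefore assume that $\|H_\ell^{1/2}M\|_{op}\le C\lambda$ for
$\ell=1,2$. With $\Delta=G_1(c)-G_2(c)$, we have the identity
\[
\Delta\Lambda\Sigma_0
=m^{-1}\sum_{i\in I_0}\chi_i(\Delta Z_i)\otimes W_i-\Delta M .
\]
By (\ref{eq:head}), the first term on the right has Hilbert--Schmidt norm at
most $\sqrt2\|\Delta\bZ\|_m\le\sqrt{2\lambda}\,|c|$. The second is bounded by
(\ref{eq:factor}). Since $\Sigma_0\ge I/2$, we obtain, for every $c$,
\begin{equation}\label{eq:agree}
\|\Delta P\bZ\|_m\le\sqrt2\|\Delta\Lambda\|_{HS}\le C\sqrt\lambda\,|c| .
\end{equation}

\emph{Step 4: the remaining scores in the sample.} For $i\in I_0$, put
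$V_i^\ell=H_\ell^{1/2}QZ_i$. Define $\tilde V_i\in L_2\oplus L_2$ to be
$(V_i^1,0)$ if $\|V_i^1\|\le\|V_i^2\|$, and $(0,V_i^2)$ otherwise. Given $H_1$
and $H_2$, these vectors are i.i.d., and by (\ref{eq:H}) their second moment
operator is at most $C_1^2\lambda^2I$. The independence of $H_1$ and $H_2$
gives
\[
E[\|\tilde V_i\|^4|Z_i]\le E[\|V_i^1\|^2|Z_i]\,E[\|V_i^2\|^2|Z_i]
\le\|V_i\|^4 .
\]
This is the reason for using two expansions. As $q\le2$, Jensen's inequality
yields $E\|\tilde V_i\|^{2q}\le E\|V\|^{2q}$.

Apply Lemma \ref{lem:weights} to the $\tilde V_i$, conditionally on $H_1$ and
$H_2$, with $U=2mC_1^2\lambda^2$. Let $S_*$ be the set of indices of weight
one. By (\ref{eq:xy}), $E|I_0\setminus S_*|\le C'\delta^qk$, so we may assume
that $|I_0\setminus S_*|\le k$. Partition $S_*=S_1\cup S_2$ according to the
two cases in the definition of $\tilde V_i$. Then
$\|m^{-1}\sum_{i\in S_\ell}V_i^\ell\otimes V_i^\ell\|_{op}\le C'\lambda^2$.
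Using (\ref{eq:factor}) with the operator whose columns are $m^{-1/2}QZ_i$,
$i\in S_\ell$, we get
\[
\|D_{S_\ell}G_\ell(c)Q\bZ\|_m\le C'\sqrt\lambda\,|c|_0,\qquad\ell=1,2 .
\]
For $i\in S_2$, write $G_1(c)QZ_i=G_2(c)QZ_i+\Delta Z_i-\Delta PZ_i$. With
(\ref{eq:agree}), this gives, for every $c$,
\begin{equation}\label{eq:emptail}
\|D_{S_*}G_1(c)Q\bZ\|_m\le C\sqrt\lambda\,|c| .
\end{equation}

Let $\Pi_*$ be the projection onto the span of the vectors
$(\eta_{ij}1\{i\in S_*\})_{i\in I_0}$, $j\le J'$. Then
$(I-\Pi_*)D_{S_*}G_1(c)P\bZ=0$. By (\ref{eq:emptail}), the criterion
(\ref{eq:width}) is at most $C\sqrt\lambda$ at $(S_*,\Pi_*)$, and hence also at
$(\hat S,\hat\Pi)$. Now use (\ref{eq:robust}) with $S=\hat S\cap S_*$, then
(\ref{eq:emptail}), and then this bound on the criterion:
\[
\|G_1(c)\Lambda\|_{HS}\le2\|D_{\hat S}G_1(c)\bZ\|_m+C\sqrt\lambda\,|c|
\le2\|\hat\Pi D_{\hat S}G_1(c)\bZ\|_m+C\sqrt\lambda\,|c| .
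\]
Adding (\ref{eq:poptail}), we conclude that, simultaneously for all $c$,
\begin{equation}\label{eq:key}
\|G_1(c)T^{1/2}\|_{HS}\le2\|\hat\Pi D_{\hat S}G_1(c)\bZ\|_m
+C\sqrt\lambda\,|c| .
\end{equation}

\emph{Step 5: approximation of $F$.} Let
$F_0=F\Lambda(\Lambda^\top\Lambda)^{-1}$. Then
$\|F_0\|_{HS}^2=\sum_{j\le J'}\|Fe_j\|^2/s_j\le R^2/\lambda$. Define
\[
c_i^\circ=m^{-1/2}\chi_iF_0\Sigma_\ell^{-1}W_i,\qquad i\in I_\ell,\ \ell=1,2 .
\]
Since $\Lambda^\top Z_i=\Lambda^\top\Lambda W_i$, we have
$G_\ell(c^\circ)\Lambda=F\Lambda$, that is, $G_\ell(c^\circ)P=FP$. By
(\ref{eq:head}),
\[
\sum_{i\in I_\ell}\|c_i^\circ\|^2=\tr(F_0\Sigma_\ell^{-1}F_0^\top)
\le\frac{2R^2}\lambda,\qquad
\|c_i^\circ\|^2\le\frac{4hR^2}{m\lambda}=\frac{R^2}{2k\lambda}.
\]
So $|c^\circ|_0^2\le5R^2$. From (\ref{eq:poptail}) and
$\|FQT^{1/2}\|_{HS}\le R\sqrt\lambda$,
\begin{equation}\label{eq:approx}
\|(G_\ell(c^\circ)-F)T^{1/2}\|_{HS}\le C'R\sqrt\lambda .
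\end{equation}
The coefficients $c^\circ$ and the events used for (\ref{eq:approx}) depend
only on the observations in $I_1\cup I_2$. Conditioning on these and applying
Markov's inequality, we may assume that
$\|(G_\ell(c^\circ)-F)\bZ\|_m\le CR\sqrt\lambda$ for $\ell=1,2$. It follows
that $|c^\circ|\le CR$.

\emph{Step 6: conclusion.} Let $\boldsymbol\epsilon=(\epsilon_i)_{i\in I_0}$.
Since $(\hat S,\hat\Pi)$ depends only on the predictors, (A3) gives
$E\|\hat\Pi D_{\hat S}\boldsymbol\epsilon\|_m^2\le\sigma^2J/m$. Outside one
more exceptional event, the objective in (\ref{eq:est}) is therefore at most
$\rho^2=C(R^2\lambda+\sigma^2J/m)$ at $c^\circ$, and hence also at $\hat c$.
Thus both $\|\hat\Pi D_{\hat S}G_1(\hat c-c^\circ)\bZ\|_m$ and
$\sqrt\lambda\,|\hat c-c^\circ|$ are at most $2\rho$. Applying (\ref{eq:key})
to $\hat c-c^\circ$ and adding (\ref{eq:approx}) gives
$\|(\hat F-F)T^{1/2}\|_{HS}\le C\rho$. \hfill$\Box$\bigskip

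\noindent\textbf{Proof of Theorem \ref{thm:lower}.} It suffices to treat the
two terms separately. Fix a unit vector $y_0\in L_2$. In both constructions,
$Z$ is bounded and lies in the span of finitely many $\omega_j$. Hence
$X=K^{-1/2}Z$ is a valid predictor, and $\hat F=\hat BK^{-1/2}$ is defined on
this span for any estimator.

\emph{The term $\lambda_n$.} This part follows Cai and Yuan (2012) and Lian
(2012). Let $J=\lfloor n\lambda_n\rfloor$, so that $J\to\infty$ and
$\phi(J)\ge\lambda_n$. Take $Z=\sqrt{\lambda_n}\sum_{j\le J}\eta_j\omega_j$
with independent random signs $\eta_j$. Take $\epsilon=\sigma gy_0$ with $g$
standard normal and independent of $Z$. For $0<a_0\le R^2$ and
$\theta\in\{0,1\}^J$, let
$F_\theta=(a_0/J)^{1/2}y_0\otimes\sum_j\theta_j\omega_j$. Then (A1)--(A3) hold.

By the Varshamov--Gilbert bound (Tsybakov, 2009, Lemma 2.9), for $J\ge8$ there
are at least $2^{J/8}$ vectors $\theta$ at mutual Hamming distance at least
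$J/8$. For any two of them,
$\|(F_\theta-F_{\theta'})T^{1/2}\|_{HS}^2\ge a_0\lambda_n/8$. The
Kullback--Leibler divergence between the two laws of the sample is at most
$na_0\lambda_n/(2\sigma^2)\le a_0J/\sigma^2$. Fano's inequality gives
\[
\max_\theta P_\theta\big(\cR(\hat\beta)\ge a_0\lambda_n/32\big)
\ge1-\frac{a_0J/\sigma^2+\log2}{(J/8)\log2}.
\]
The right side exceeds $1-\alpha$ for small $a_0$ and large $n$.

\emph{The term $\nu$.} We use a random rotation to show that an estimator gains
nothing by leaving the span of the data. Arguments of this kind appear in
Warmuth and Vishwanathan (2005) and Ayme and Loureiro (2025). Removing one
coordinate at a time, as in Step 2, is familiar from Bartlett et al.\ (2020).

\emph{Step 1: the design.} Put $\theta=(\sqrt\kappa-1)^2$ and
$C_0=10(4/\theta)^{\gamma+1}/\alpha$. Let $\lambda=\nu(C_0n)$, $J=d(\lambda)$
and $N=N(\lambda)$. Then $J^\gamma N\ge C_0n$ and $J\to\infty$. For large $n$,
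the even integer $M=2\lfloor J/4\rfloor$ lies in $[J/4,J/2]$, and
$\pi=(\theta M)^{-\gamma-1}\le1$.

For $\ell\ge0$, let block $\ell$ consist of the indices
$\ell M<j\le(\ell+1)M$, and put $h_\ell=\min\{\lambda,\phi((\ell+1)M)\}$. Then
$h_0=h_1=\lambda$. By monotonicity of $\phi$,
\[
N\le M+M\sum_{\ell\ge0}h_\ell^2/\lambda^2
\le3M\sum_{\ell\ge1}h_\ell^2/\lambda^2 .
\]
Let $L\ge3$ be the smallest integer for which
$H=\sum_{\ell=1}^Lh_\ell^2/\lambda^2\ge N/(4M)$. Then $H\le L$, and
\begin{equation}\label{eq:few}
\frac{n\pi}H\le\frac{4n}{\theta^{\gamma+1}M^\gamma N}
\le\frac{(4/\theta)^{\gamma+1}}{C_0}=\frac\alpha{10}.
\end{equation}

Take the following independent variables: a Bernoulli variable $\chi$ with mean
$\pi$; random signs $g_0,\dots,g_L$; and, for each block $\ell\le L$, a vector
$(\zeta_j)$ uniform on the elements of $\{-1,1\}^M$ with sum zero. For $j$ in
block $\ell$, set
\[
\eta_j=\sqrt{1-1/M}\,\zeta_j+\frac{\chi g_\ell}{\sqrt{\pi M}},\qquad
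Z=\sum_{\ell=0}^L\sqrt{h_\ell}\sum_{j\text{ in block }\ell}\eta_j\omega_j .
\]
Within a block, $E\zeta_j\zeta_{j'}=-1/(M-1)$ for $j\ne j'$. Hence the $\eta_j$
are centered and uncorrelated, with unit variance. Moreover,
\[
(E|\eta_j|^p)^{1/p}\le1+\pi^{1/p-1/2}M^{-1/2}=1+\sqrt\theta=\sqrt\kappa .
\]
The covariance $T$ of $Z$ has eigenvalue $h_\ell\le\phi(j)$ at each index $j$
of block $\ell\le L$. So (A1) and (A2) hold.

Let $u_\ell=M^{-1/2}\sum_{j\text{ in block }\ell}\omega_j$, and let
$\mathcal E$ be the span of $u_0,\dots,u_L$. We have $Tu_\ell=h_\ell u_\ell$,
and the projection of $Z$ onto $\mathcal E$ is
$P_{\mathcal E}Z=\chi\pi^{-1/2}\sum_\ell\sqrt{h_\ell}\,g_\ell u_\ell$.

For an orthogonal map $O$ of $\mathcal E$, extended by the identity on
$\mathcal E^\perp$, consider the model with transformed predictor $OZ$,
operator $F_O=Ry_0\otimes Ou_0$ and no noise. It satisfies (A1)--(A3). The data
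are $(OZ_i,R\langle u_0,Z_i\rangle y_0)$, $i\le n$. Draw $O$ from the Haar
measure, independently of the $Z_i$. For any estimator, put
$x=R^{-1}O^\top P_{\mathcal E}\hat F^\top y_0$. Since $\mathcal E$ is invariant
under $T$,
\begin{equation}\label{eq:loss}
\cR(\hat\beta)\ge R^2\|T^{1/2}(x-u_0)\|^2 .
\end{equation}

\emph{Step 2: a direction not seen in the sample.} Let
$n_1=\sum_i\chi_i$. Let $\bg_\ell\in\{-1,1\}^{n_1}$ list the values of $g_\ell$
at the observations with $\chi_i=1$. Given the $\chi_i$, these vectors are
i.i.d. For $0\le\ell\le L$, define
\[
\rho_\ell=\min\Big\{\sum_jb_j^2:\ \sum_jb_jh_j\bg_j=\lambda\bg_\ell\Big\},
\]
where the sums run over $j\in\{1,\dots,L\}\setminus\{\ell\}$ and
$\min\emptyset=\infty$. For $\ell\ge1$, replacing $\bg_\ell$ by $\bg_0$
preserves the conditional law of $\rho_\ell$ and produces a number at least
$\rho_0$. Hence $P(\rho_\ell>1)\ge P(\rho_0>1)$.

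Let $A$ be the matrix with columns $h_1\bg_1,\dots,h_L\bg_L$, and let $\Pi$ be
the projection onto its row space. Then
\[
1-\Pi_{\ell\ell}=\max\{v_\ell^2:Av=0,\ \|v\|\le1\}
=\frac1{1+h_\ell^2\rho_\ell/\lambda^2}.
\]
Since $h_\ell\le\lambda$, we get $\Pi_{\ell\ell}\ge h_\ell^2/(2\lambda^2)$
whenever $\rho_\ell>1$. Taking expectations in
$\sum_\ell\Pi_{\ell\ell}\le n_1$ yields $P(\rho_0>1)\le2n\pi/H$. Also
$P(n_1>L/3)\le3n\pi/H$. By (\ref{eq:few}), the event
$\Omega=\{\rho_0\le1,\ n_1\le L/3\}$ has probability at least $1-\alpha/2$.

On $\Omega$, the space
$\mathcal N=\{z\in\mathcal E:\langle z,Z_i\rangle=0\text{ for all }i\}$ has
dimension at least $L+1-n_1\ge3$. Let $(b_\ell)$ attain $\rho_0$, and put
$z=\sqrt\lambda\,u_0-\sum_{\ell=1}^Lb_\ell\sqrt{h_\ell}\,u_\ell$. Then
$z\in\mathcal N$, $\langle z,u_0\rangle=\sqrt\lambda$ and
$\|T^{-1/2}z\|^2=1+\rho_0\le2$, the inverse being taken on $\mathcal E$. By
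(\ref{eq:loss}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dual}
\cR(\hat\beta)\ge\tfrac12R^2(\langle z,x\rangle-\sqrt\lambda)^2 .
\end{equation}

\emph{Step 3: rotation.} Condition on $Z_1,\dots,Z_n$ in $\Omega$. Let $O'$ be
an independent Haar orthogonal map of $\mathcal N$, extended by the identity.
Then $OO'$ has the same law as $O$ and produces the same data. Replacing $O$ by
$OO'$ changes $\langle z,x\rangle$ into $\langle O'z,x\rangle$.

Given $x$, the latter variable is a multiple of one coordinate of a uniform
point on a sphere in a space of dimension at least three. It is therefore
either identically zero or has an even density that is nonincreasing on
$(0,\infty)$. In both cases, for $0<t<1$, it lies in
$[(1-t)\sqrt\lambda,(1+t)\sqrt\lambda]$ with probability at most
$t/(1+t)\le t$.

Take $t=\alpha/2$. By (\ref{eq:dual}),
$\cR(\hat\beta)\ge R^2\alpha^2\lambda/8$ with probability at least $1-\alpha$,
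averaged over $O$. The supremum over $O$ is no smaller than this average.
\hfill$\Box$\medskip

Finally, we justify the statement after Corollary \ref{cor:poly}. If
$\phi(j)\asymp j^{-2r}$, then $h_\ell/\lambda=O(\ell^{-2r})$ uniformly in $n$,
so $L$ stays bounded. If also $\mu_j\asymp j^{-b}$, then for every $O$,
\[
E\|X\|^2\le\lambda\sum_{j\le(L+1)M}\mu_j^{-1}=O(J^{b+1-2r}),
\]
which is bounded when $2r>b+1$.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Amini, A. A. (2019). Spectrally-truncated kernel ridge regression and its free
lunch. arXiv:1906.06276.

Ayme, A. and Loureiro, B. (2025). Breaking the curse of dimensionality for
linear rules: optimal predictors over the ellipsoid. arXiv:2509.21174.

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign
overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA} 117.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan
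sparsifiers. \emph{SIAM J. Comput.} 41.

Blanchard, G. and M\"ucke, N. (2016). Kernel regression, minimax rates and
effective dimensionality: beyond the regular case. arXiv:1611.03979.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional
linear regression. \emph{J. Amer. Statist. Assoc.} 107.

Crambes, C. and Mas, A. (2013). Asymptotics of prediction in functional linear
regression with functional outputs. \emph{Bernoulli} 19.

Dette, H. and Tang, J. (2021). Statistical inference for function-on-function
linear regression. arXiv:2109.13603.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over
hyperrectangles, and implications. \emph{Ann. Statist.} 18.

Gupta, N., Sivananthan, S. and Sriperumbudur, B. K. (2024). Optimal rates for
functional linear regression with general regularization. arXiv:2406.10005.

Lian, H. (2012). Minimax prediction for functional linear regression with
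functional responses in reproducing kernel Hilbert spaces. arXiv:1211.4080.
(Our comparisons refer to this version. A journal version appeared in
\emph{J. Multivariate Anal.} in 2015.)

Mollenhauer, M., M\"ucke, N. and Sullivan, T. J. (2022). Learning linear
operators: infinite-dimensional regression as a well-behaved non-compact
inverse problem. arXiv:2211.08875.

Mollenhauer, M., M\"ucke, N., Meunier, D. and Gretton, A. (2025). Regularized
least squares learning with heavy-tailed noise is minimax optimal.
arXiv:2505.14214.

Mostafaiy, B. (2026). Spectral regularization in multiple functional linear
regression. arXiv:2612.20763.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression
with random design. arXiv:2203.08564.

Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random
linear observations: sharp minimax rates under elliptical constraints.
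\emph{Ann. Statist.} 52.

Rebrova, E. and Vershynin, R. (2018). Norms of random matrices: local and
global problems. \emph{Adv. Math.} 324.

Srivastava, N. and Vershynin, R. (2013). Covariance estimation for
distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41.

Sun, X., Du, P., Wang, X. and Ma, P. (2018). Optimal penalized
function-on-function regression under a reproducing kernel Hilbert space
framework. \emph{J. Amer. Statist. Assoc.} 113.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}.
Springer.

Warmuth, M. K. and Vishwanathan, S. V. N. (2005). Leaving the span.
\emph{Proc. 18th Conference on Learning Theory}.

Wu, Q. and Zhou, D.-X. (2008). Learning with sample dependent hypothesis
spaces. \emph{Comput. Math. Appl.} 56.

Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to
functional linear regression. \emph{Ann. Statist.} 38.

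\endgroup
\end{document}
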